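\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\ini}{\mathrm{ini}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Quantitative Mean Field Dynamics of Wilson-Cowan Networks with Sparse or Disordered Electrical Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Wilson-Cowan neurons with non-degenerate Brownian noise, coupled through the unbounded electrical interaction $(x-y)S(y)$, on an arbitrary finite time interval. MacLaurin, Salhi and Toumi proved pathwise propagation of chaos for this model, without a rate, for all-to-all coupling and a smooth sigmoid $S$. We allow any bounded measurable $S$ and any real weights $J_{ij}$ with bounded absolute row sums, and we bound the pathwise error in every $L^p$, $p<\infty$, by a multiple of $\max_i(\sum_jJ_{ij}^2)^{1/2}$. In the original model this is the rate $N^{-1/2}$. Under a smoothness condition on $S$ and a non-degeneracy condition on the initial states, a matching lower bound holds for every such matrix. We then treat multipopulation networks with independent sub-Gaussian weights whose means and variances are of order $1/N$. Here the mean-field process may have no exponential moment. After averaging over the weights, the law of $k$ trajectories is within $C\sqrt{k/N}$ of the mean-field product law in total variation, and the exponent $1/2$ cannot be raised in this class. Conditionally on the weights, covariances of bounded observables of distinct neurons are $O(N^{-1/2})$ in root mean square.
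\end{abstract}

\section{Introduction}

A cortical neuron receives input from thousands of others. One therefore expects that its input can be replaced by an effective field, and that distinct neurons become nearly independent. This is known as propagation of chaos \cite{Sz}. To apply it to a finite network one needs to know the size of the error, and how it depends on the wiring and on the firing-rate function.

We address these questions for neurons of Wilson-Cowan type \cite{WC} with the electrical coupling studied by MacLaurin, Salhi and Toumi \cite{MST}; see also \cite{BFFT}. A presynaptic neuron $j$ in state $y$ acts on a postsynaptic neuron $i$ in state $x$ through $J_{ij}g(x,y)$, where
\begin{equation}\label{eq g}
g(x,y)=(x-y)S(y).
\end{equation}
For a sigmoid $S$ this kernel is neither bounded nor globally Lipschitz. In \cite{MST} the sigmoid is twice differentiable, and the weights are of order $1/N$ and depend only on the populations of the two neurons. The main theorem there states that $\E\sup_{t\le T}|X^i_t-\bar X^i_t|\to0$, where $\bar X^i$ is the mean-field process driven by the same noise as neuron $i$. No rate is given, and the authors suggest that it is probably slower than $N^{-1/2}$.

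Later quantitative results do not cover this setting. Hao, R\"ockner and Zhang \cite{HRZ} obtain the pathwise rate $N^{-1/2}$ for bounded measurable kernels on the complete graph. Lacker \cite{La} obtains sharp entropy bounds when the centred function $g(x,\cdot)$ is sub-Gaussian uniformly in $x$. Lacker, Yeung and Zhou \cite{LYZ} treat general nonnegative weight matrices under a similar condition, comparing the network with the independent system used by Jabin, Poyato and Soler \cite{JPS}. The condition fails for \eqref{eq g} unless $S$ is almost everywhere constant, because the variance of $g(x,\cdot)$ grows like $x^2$. Han \cite{Han} allows kernels of linear growth on the complete graph, over a time interval whose length is limited by the parameters.

Our first main result, Theorem \ref{thm det}, shows that the rate in \cite{MST} is $N^{-1/2}$ after all, and that neither the regularity of $S$ nor the all-to-all wiring is needed. For any bounded Borel $S$ and any signed weight matrix with bounded absolute row sums, the pathwise error is at most a constant times $\max_i(\sum_jJ_{ij}^2)^{1/2}$. The constant does not depend on the steepness of $S$, and the Heaviside firing rate is included. For the sigmoids of \cite{MST} and non-degenerate initial states, this is the exact order of the largest error in every such network.

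Our second main result, Theorem \ref{thm rand}, concerns weights which have independent sub-Gaussian fluctuations of order $N^{-1/2}$ around the values used in \cite{MST}. The absolute row sums are then of order $\sqrt N$, and the effective field remains random in the limit, as in \cite{SCS,BAG}. For interactions that depend only on the presynaptic state, non-Gaussian weights are treated in \cite{DLZ,FT} (see also \cite{To}), and Arnese and Hu \cite{AH} prove rates in Wasserstein distance for asymmetric spin glass dynamics. For interactions that depend on both states, the closest work is that of Cabana and Touboul \cite{CT}. They prove propagation of chaos on average over Gaussian weights, for a bounded Lipschitz kernel and for $T$ less than a constant times $\norm{g}_\infty^{-2}$. We treat the unbounded kernel \eqref{eq g}, with measurable $S$, non-Gaussian weights and arbitrary $T$, and we obtain rates both on average over the weights and conditionally on them.

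The difficulty in the second setting is that the random field multiplies the state. The mean-field process is then not Gaussian, and it may have no exponential moment (see Section \ref{sec example}). So neither the Gaussian tail bound of \cite{MST} nor the exponential integrability behind the entropy method is available. In both settings we instead represent the mean-field observables as stochastic integrals and evaluate these along the network. This gives a linear integral inequality whose random coefficient is an average over many neurons, and polynomial moments suffice to control that coefficient.

Several ingredients are borrowed. The use of a backward Kolmogorov equation to handle irregular functions goes back to Zvonkin and Veretennikov \cite{Ve}. Averaging the Girsanov density over the weights is the method of \cite{BAG,CT}, and filtering is used in \cite{AH}. Lindeberg's replacement method is applied to spin glasses in \cite{CH,DLZ}. Degenerate $U$-statistics appear in the likelihood expansion of \cite{ST}, and the passage from overlaps of independent copies to covariances is standard in spin glass theory \cite{Ta}.

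Section \ref{sec model} describes the network. Section \ref{sec theory} introduces the mean-field equation, and states and proves the main results. Section \ref{sec example} gives a two-population example which shows that the exponent in the total variation bound is optimal.

\section{Mathematical Model and Assumptions}\label{sec model}

Fix $T,\tau>0$ and $K\ge1$. For a continuous path $x$ we write $|x|^*_t=\sup_{s\le t}|x_s|$. The norm of any Hilbert space is written $|\cdot|$ and its inner product with a dot. The $L^p$ norm of a random variable is $\norm{\cdot}_p$, always with $p<\infty$, and $\norm{\mu-\nu}_\TV=\sup_E|\mu(E)-\nu(E)|$.

Let $W^1,\dots,W^N$ be independent Wiener processes. The network evolves on $[0,T]$ according to
\begin{equation}\label{eq network}
dX^i_t=\Big(-\frac{X^i_t}{\tau}+I^i(t)+\sum_{j=1}^NJ_{ij}\,g(X^i_t,X^j_t)\Big)dt+\sigma_i\,dW^i_t,\qquad X^i_0=X^i_\ini.
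\end{equation}
We assume throughout that $S$ and the inputs $I^i$ are Borel functions, that the initial states are deterministic, and that
\begin{equation}\label{eq standing}
|S|\le1,\qquad |I^i|\le K,\qquad |X^i_\ini|\le K,\qquad K^{-1}\le\sigma_i\le K.
\end{equation}
It is convenient to factorise the kernel as
\[
g(x,y)=\psi(x)\phi(y),\qquad \phi(y)=\big(S(y),yS(y)\big),\qquad \psi(x)(G,H)=xG-H.
\]
We consider two kinds of weights.

\medskip\noindent\textbf{(D) Deterministic weights.} The $J_{ij}$ are real numbers with $\sum_j|J_{ij}|\le K$ for every $i$.

\medskip\noindent\textbf{(R) Random weights.} There are $P$ populations, of sizes $\pi_1N,\dots,\pi_PN$, where the proportions $\pi_\alpha>0$ are fixed. Neuron $i$ belongs to population $\alpha(i)$, and $(I^i,\sigma_i,X^i_\ini)$ depends only on $\alpha(i)$. The weights are
\[
J_{ij}=\frac{\bar J^{\alpha(i)\alpha(j)}}{N}+\frac{\xi_{ij}}{\sqrt N},\qquad |\bar J^{\alpha\beta}|\le K.
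\]
The $\xi_{ij}$ are centred, independent of each other and of the noise, and satisfy $\E\exp(\xi_{ij}^2/K)\le2$. The law of $\xi_{ij}$ depends only on $(\alpha(i),\alpha(j))$. Its variance, which may be zero, is written $\lambda^{\alpha(i)\alpha(j)}$.

\medskip
Unless stated otherwise, the positive constants $c,C$ depend only on $K,T,\tau$, on the proportions $\pi_\alpha$ in case (R), and on any parameter shown as a subscript. They never depend on $N$.

\begin{thr}
For every matrix $J$, equation \eqref{eq network} has a unique strong solution.
\end{thr}
\begin{proof}
An equation with bounded Borel drift and constant invertible diffusion matrix has a pathwise unique strong solution \cite{Ve}. Our drift is locally bounded, so this applies up to the exit time from any ball. The drift has linear growth, so Gronwall's inequality excludes explosion.
\end{proof}

\section{Mean-field description and rates of propagation of chaos}\label{sec theory}

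One mean-field equation covers both kinds of weights. Take a finite set of types $\alpha$, each with data $(I^\alpha,\sigma_\alpha,X^\alpha_\ini)$ as in \eqref{eq standing}. Take coefficients $m_{\alpha\beta}\in\R$ and $v_{\alpha\beta}\ge0$ with $\sum_\beta|m_{\alpha\beta}|\le K$ and $\sum_\beta v_{\alpha\beta}\le K$. Let $\Cc=C([0,T],\R)$ with its canonical filtration $(\mathcal F_t)$. For $x\in\Cc$, regard $\phi(x)=(\phi(x_t))_{t\le T}$ as an element of $\Hh=L^2([0,T],\R^2)$. The equation is
\begin{equation}\label{eq mf}
d\bar X^\alpha_t=\Big(-\frac{\bar X^\alpha_t}{\tau}+I^\alpha(t)+\psi(\bar X^\alpha_t)Z^\alpha_t\Big)dt+\sigma_\alpha\,dW^\alpha_t,\qquad \bar X^\alpha_0=X^\alpha_\ini.
\end{equation}
Here $Z^\alpha$ is a Gaussian element of $\Hh$, independent of $W^\alpha$, with mean and covariance
\begin{equation}\label{eq field}
\sum_\beta m_{\alpha\beta}\int\phi(x)\,\bar\mu^\beta(dx)\qquad\text{and}\qquad\sum_\beta v_{\alpha\beta}\int\phi(x)\otimes\phi(x)\,\bar\mu^\beta(dx),
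\end{equation}
and $\bar\mu^\beta$ is required to be the law of $\bar X^\beta$.

\begin{thr}\label{thm mf}
There is a unique family $(\bar\mu^\alpha)$ which solves \eqref{eq mf}--\eqref{eq field} with $\norm{|\bar X^\alpha|^*_T}_2<\infty$. It satisfies $\norm{|\bar X^\alpha|^*_T}_p\le C_p$ for every $p$, whatever the number of types.
\end{thr}

In case (D) each neuron is its own type, with $m_{ij}=J_{ij}$ and $v_{ij}=0$. The fields are then deterministic. We drive $\bar X^i$ by the same Wiener process as $X^i$, so the $\bar X^i$ are independent Gaussian processes. Write $|J|$ for the matrix $(|J_{ij}|)$, and set
\[
\varepsilon_i^2=\sum_jJ_{ij}^2,\qquad \varepsilon=\max_i\varepsilon_i,\qquad \eta_i^2=\sum_{n\ge0}(2K)^{-n}\sum_k(|J|^n)_{ik}\,\varepsilon_k^2.
\]
Thus $\eta_i$ is a discounted average of the $\varepsilon_k$ over the neurons upstream of $i$. It satisfies
\begin{equation}\label{eq eta}
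\varepsilon_i\le\eta_i\le\sqrt2\,\varepsilon,\qquad \sum_j|J_{ij}|\eta_j^2\le2K\eta_i^2.
\end{equation}

\begin{thr}\label{thm det}
Assume \textup{(D)}.
\begin{enumerate}
\item[(i)] For every $p\ge1$ and every neuron $i$,
\[
\Big(\E\sup_{t\le T}|X^i_t-\bar X^i_t|^p\Big)^{1/p}\le C_p\,\eta_i\le\sqrt2\,C_p\,\varepsilon.
\]
\item[(ii)] Suppose also that $S\in C^1$ with $\sup_y(1+|y|)|S'(y)|<\infty$, and that $|\partial_yg(X^i_\ini,X^j_\ini)|\ge K^{-1}$ whenever $J_{ij}\neq0$. Then, for some $c>0$ depending only on $K,T,\tau$ and $S$,
\[
\max_i\,\E\sup_{t\le T}|X^i_t-\bar X^i_t|\ge c\,\varepsilon.
\]
\end{enumerate}
\end{thr}

\begin{rem}
The network of \cite{MST} consists of $2n+1$ groups of fixed size, with $J_{ij}=\bar J^{\alpha(i)\alpha(j)}/(2n+1)$. By uniqueness, our $\bar X^i$ are the mean-field processes of that paper. Part (i) therefore gives \cite[Theorem 3]{MST} with the rate $n^{-1/2}$, and the same rate in the Wasserstein distance of any finite order on path space. If instead each neuron has $d$ inputs of weight $\pm1/d$, the rate is $d^{-1/2}$, however large $N$ is.
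\end{rem}

\begin{rem}
The condition on the initial states in (ii) holds if they all equal some $x$ with $S(x)\ge K^{-1}$. Note also that $\max_{i,j}J_{ij}^2\le\varepsilon^2\le K\max_{i,j}|J_{ij}|$. Under the hypotheses of (ii), the largest pathwise error along a sequence of networks therefore tends to zero if and only if $\max_{i,j}|J_{ij}|\to0$.
\end{rem}

In case (R) the types are the populations, with $m_{\alpha\beta}=\pi_\beta\bar J^{\alpha\beta}$ and $v_{\alpha\beta}=\pi_\beta\lambda^{\alpha\beta}$. The limit depends on the weights only through their means and variances. Let $\bP$ be the law of $(X^1,\dots,X^N)$ on $\Cc^N$, averaged over $J$, and let $\bQ=\bigotimes_i\bar\mu^{\alpha(i)}$. For a set $U$ of neurons, $\bP_U$ and $\bQ_U$ denote the marginals on $\Cc^U$.

\begin{thr}\label{thm rand}
Assume \textup{(R)}.
\begin{enumerate}
\item[(i)] There is a constant $\theta>0$ such that, for every $p$ and every Borel set $E\subset\Cc^N$,
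\[
\bP(E)\le C\,\bQ(E)^\theta+C_pN^{-p}.
\]
\item[(ii)] For every $k\le N$ and every set $U$ of $k$ neurons,
\[
\norm{\bP_U-\bQ_U}_\TV\le C\sqrt{k/N}.
\]
\item[(iii)] For distinct neurons $i_1,\dots,i_k$ and Borel functions $f_1,\dots,f_k:\Cc\to[-1,1]$,
\[
\bigg\|\,\E\Big[\prod_{n=1}^kf_n(X^{i_n})\,\Big|\,J\Big]-\prod_{n=1}^k\E\big[f_n(X^{i_n})\,\big|\,J\big]\bigg\|_2\le\frac{C_k}{\sqrt N}.
\]
\end{enumerate}
\end{thr}

\begin{rem}
Part (i) concerns the whole network: any event that is unlikely for $N$ independent mean-field neurons is unlikely for the true system. By (ii), the network can be coupled with independent solutions of \eqref{eq mf} so that $k$ given trajectories coincide on all of $[0,T]$ with probability at least $1-C\sqrt{k/N}$. Part (iii) shows that the independence is not merely an effect of averaging over the weights.
\end{rem}

\subsection{Existence and Uniqueness for the Mean Field Equations}\label{sec exist}

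To prove Theorem \ref{thm rand}(iii) we will run four copies of the network with the same weights and independent noises. In this subsection and in Section \ref{sec rand} we therefore let the states and the Wiener processes take values in $\R^r$, with $r\in\{1,4\}$. The function $S$ and the products in $\phi$ and $\psi$ act coordinatewise, and all coordinates have the same input and initial state. Thus $\Cc=C([0,T],\R^r)$ and $\Hh=L^2([0,T],\R^{2r})$. We prove Theorems \ref{thm mf} and \ref{thm rand}(i)--(ii) for both values of $r$.

We need some notation. Let $\Gamma^\alpha$ be the law of \eqref{eq mf} with $Z^\alpha=0$. Under $\Gamma^\alpha$ the process
\[
w^\alpha_t(x)=\sigma_\alpha^{-1}\Big(x_t-x_0-\int_0^t\big(I^\alpha(s)-x_s/\tau\big)ds\Big)
\]
is a Wiener process which generates the filtration. We say that a law \emph{has drift} $b$ if it is equivalent to $\Gamma^\alpha$ with density $\exp(\int_0^tb\cdot dw^\alpha-\frac12\int_0^t|b|^2ds)$ on $\mathcal F_t$. We use the same term on $\Cc^N$, relative to $\bigotimes_i\Gamma^{\alpha(i)}$.

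Let $\Kk=\R^r\oplus L^2([0,T],\R^r)\oplus\R$. For $z\in\Hh$ put $u_s=\psi(x_s)z_s/\sigma_\alpha$, and define
\[
L^\alpha_t(x)z=\Big(u_t,\ u1_{[0,t]},\ \int_0^tu_s\cdot dw^\alpha_s\Big)\in\Kk,\qquad \zeta^\alpha_t(x,x')=L^\alpha_t(x)\phi(x').
\]
We fix jointly measurable, non-anticipating versions of the stochastic integrals. For $Y=(Y_1,Y_2,Y_3)\in\Kk$ let $\Ee(Y)=Y_3-\frac12|Y_2|^2$. The function $u$ is square integrable along every continuous path. By Girsanov's theorem \cite[Chapter 7]{LS}, a neuron driven by the fixed field $z$ therefore has drift $u$, and its density on $\mathcal F_t$ is $\exp\Ee(L^\alpha_t(x)z)$.

For a random element $Y$ of $\Kk$, define the tilted mean
\[
\Bb(Y)=\frac{\E[Ye^{\Ee(Y)}]}{\E[e^{\Ee(Y)}]},
\]
and let $\Bb_1(Y)\in\R^r$ be its first component. If $Y$ is Gaussian with mean $m$ and covariance $\Sigma$, we write $\Bb(\Xi)$ with $\Xi=(m,\Sigma)$. Such pairs lie in the Hilbert space $\Kk'=\Kk\oplus(\Kk\otimes\Kk)$, where covariances carry the Hilbert--Schmidt norm.

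Finally, let $\mu=(\mu^\beta)$ be a family of laws with $M_\mu(T)<\infty$, where $M_\mu(t)=\max_\beta\int(|x|_t^*)^2\mu^\beta(dx)$. We write $\Phi(\mu)^\alpha$ for the law of the solution of \eqref{eq mf} when $\mu$ replaces $\bar\mu$ in \eqref{eq field}, and we set
\[
\Xi^{\alpha,\mu}_t(x)=\sum_\beta\int\big(m_{\alpha\beta}\,\zeta^\alpha_t,\ v_{\alpha\beta}\,\zeta^\alpha_t\otimes\zeta^\alpha_t\big)(x,x')\,\mu^\beta(dx').
\]

\begin{proof}[Proof of Theorem \ref{thm mf}]
We must show that $\Phi$ has exactly one fixed point. Let $X$ be the process which defines $\Phi(\mu)^\alpha$, with field $Z=(G,H)$ and noise $W$. Gronwall's inequality gives
\[
|X|^*_t\le C\Big(1+|W|^*_T+\int_0^t|H_s|ds\Big)\exp\Big(\int_0^T|G_s|ds\Big).
\]
Because $|S|\le1$, we have $\E\int_0^T|G_s|^2ds\le C$ for every $\mu$. We also have $\E\int_0^t|H_s|^2ds\le C\int_0^tM_\mu(s)ds$. A Gaussian element $Y$ of a Hilbert space satisfies $\norm{Y}_p\le C\sqrt p\norm{Y}_2$, so the exponential factor has bounded moments of all orders. By H\"older's inequality there are constants $A_p$, depending only on $p,K,T,\tau$, such that
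\begin{equation}\label{eq apriori}
\norm{|X|^*_t}_p^2\le A_p\Big(1+\int_0^tM_\mu(s)ds\Big).
\end{equation}
Let $\Mm$ be the set of families such that $(\int(|x|^*_t)^p\mu^\beta(dx))^{2/p}\le A_pe^{A_2t}$ for all $\beta$, all $t\le T$ and all $p\ge2$. By \eqref{eq apriori}, $\Mm$ contains $(\Gamma^\beta)$ and is preserved by $\Phi$. By Gronwall's inequality it contains every fixed point.

Let $\mu,\nu\in\Mm$, and let $X$ and $X'$ be independent with laws $\Phi(\mu)^\alpha$ and $\nu^\beta$. We have $|g(X_t,X'_t)|\le|X|^*_T+|X'|^*_T$ and $dw^\alpha_t(X)=\sigma_\alpha^{-1}\psi(X_t)Z_t\,dt+dW_t$. The Burkholder--Davis--Gundy (BDG) and H\"older inequalities give
\begin{equation}\label{eq zeta}
\sup_{t\le T}\norm{\zeta^\alpha_t(X,X')}_p\le C_p.
\end{equation}

Let $\mathsf h_t(\mu,\nu)^2=\max_\beta\int(\sqrt{d\mu^\beta}-\sqrt{d\nu^\beta})^2$, computed for the restrictions to $\mathcal F_t$. By Fatou's lemma, $\Mm$ is complete for $\mathsf h_T$. If $f$ is $\mathcal F_t$-measurable with values in a Hilbert space, then Cauchy--Schwarz gives
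\[
\Big|\int f\,d(\mu^\beta-\nu^\beta)\Big|^2\le2\,\mathsf h_t(\mu,\nu)^2\int|f|^2d(\mu^\beta+\nu^\beta).
\]
Together with \eqref{eq zeta}, this shows that $\norm{\Xi_t^{\alpha,\mu}(X)-\Xi_t^{\alpha,\nu}(X)}_p\le C_p\mathsf h_t(\mu,\nu)$. Also by \eqref{eq zeta}, each of the two terms is bounded in every $L^p$. The squared Hellinger distance is at most the relative entropy. Lemmas \ref{lem drift}(a) and \ref{lem gauss} below therefore yield
\begin{align*}
\mathsf h_t(\Phi(\mu),\Phi(\nu))^2&\le\max_\alpha\frac12\int_0^t\!\!\int\big|\Bb_1(\Xi_s^{\alpha,\mu})-\Bb_1(\Xi_s^{\alpha,\nu})\big|^2d\Phi(\mu)^\alpha\,ds\\
&\le C\int_0^t\mathsf h_s(\mu,\nu)^2ds.
\end{align*}
Hence some iterate of $\Phi$ is a strict contraction of $\Mm$, and the theorem follows.
\end{proof}

\begin{lem}\label{lem drift}
\textup{(a)} For $\mu\in\Mm$, the law $\Phi(\mu)^\alpha$ has drift $\Bb_1(\Xi^{\alpha,\mu}_t(x))$.

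\textup{(b)} In case \textup{(R)}, the law $\bP$ has drift $(b^1,\dots,b^N)$, where
\[
b^i_t=\Bb_1\Big(\sum_{j\ne i}J_{ij}\,\zeta^{\alpha(i)}_t(x^i,x^j)\Big).
\]
Here the paths are frozen, and the expectations in $\Bb$ are taken over $J$.
\end{lem}
\begin{proof}
We use the innovation theorem \cite[Chapter 7]{LS} in the following form. Suppose that, given a random parameter $\omega$ with law $\varpi$, a process has drift $b^\omega$ and density process $\ell^\omega$. Suppose that $\E\int_0^T|b^\omega_t|^2dt<\infty$ under the joint law. Then the unconditional law has drift $\E[b^\omega_t\,|\,\mathcal F_t]$, which by Bayes' formula equals $\int b_t^\omega\ell_t^\omega\,d\varpi/\int\ell_t^\omega\,d\varpi$.

For (b), take $\omega=J$. For fixed $N$, Gronwall's inequality bounds the paths by $C(1+\max_i|W^i|^*_T)\exp(C\sum_{i,j}|J_{ij}|)$, which gives the integrability. Since $g(x,x)=0$, we have
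\[
\ell^J_t=\prod_i\exp\Ee\Big(\sum_{j\ne i}J_{ij}\zeta_t^{\alpha(i)}(x^i,x^j)\Big).
\]
The rows of $J$ are independent, so all factors except the $i$th cancel in the formula for $b^i$.

For (a), take $\omega=Z$. The drift is then $\Bb_1(L^\alpha_t(x)Z)$. It remains to show that, for almost every $(t,x)$, the vector $L^\alpha_t(x)Z$ is Gaussian with parameters $\Xi^{\alpha,\mu}_t(x)$. By It\^o's isometry, $L^\alpha$ is a bounded linear map from $\Hh$ to $L^2(dt\otimes\Gamma^\alpha;\Kk)$. Let $(e_n)$ be an orthonormal basis of $\Hh$. For any law $\gamma$ on $\Hh$ with a second moment, it follows that
\[
L^\alpha_t(x)z=\sum_n(z\cdot e_n)\,L^\alpha_t(x)e_n\qquad\text{in }L^2(dt\otimes\Gamma^\alpha\otimes\gamma).
\]
Take for $\gamma$ the law of $Z$, and also the law of $\phi$ under each $\mu^\beta$. Along a subsequence, for almost every $(t,x)$, the partial sums converge in each of these spaces $L^2(\gamma)$. At $z=Z$ the partial sums are Gaussian. By \eqref{eq field}, their parameters are given by the formula for $\Xi^{\alpha,\mu}_t(x)$ with $\zeta^\alpha_t$ replaced by its partial sums. Both properties pass to the limit.
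\end{proof}

\begin{lem}\label{lem gauss}
For any two Gaussian laws on $\Kk$, with parameters $\Xi$ and $\Xi'$,
\[
|\Bb(\Xi)-\Bb(\Xi')|\le C(1+|\Xi|+|\Xi'|)^3\,|\Xi-\Xi'|.
\]
\end{lem}
\begin{proof}
Let $\mathbf e=(0,0,1)$ and let $\Pi$ be the orthogonal projection on the second component, so that $\nabla\Ee(Y)=\mathbf e-\Pi Y$. Gaussian integration by parts gives $\Bb(\Xi)-m=\Sigma(\mathbf e-\Pi\Bb(\Xi))$. The operator $1+\Sigma\Pi$ has inverse $1-\Sigma\Pi(1+\Pi\Sigma\Pi)^{-1}\Pi$. Since $\Pi\Sigma\Pi\ge0$, this inverse has norm at most $1+|\Sigma|$. Hence $|\Bb(\Xi)|\le C(1+|\Xi|)^2$. The claim now follows from
\[
(1+\Sigma\Pi)\big(\Bb(\Xi)-\Bb(\Xi')\big)=m-m'+(\Sigma-\Sigma')\big(\mathbf e-\Pi\Bb(\Xi')\big).\qedhere
\]
\end{proof}

\subsection{Propagation of Chaos for Deterministic Weights}

In this subsection $r=1$ and (D) holds. We set
\[
F^i_t=\sum_jJ_{ij}\big(\phi(X^j_t)-\E\phi(\bar X^j_t)\big),\qquad \chi_i=1+|X^i|^*_T,\qquad \Lambda_i=\sum_j|J_{ij}|\chi_j^4.
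\]
Thus $F^i$ is the error in the field felt by neuron $i$. By Theorem \ref{thm mf} there are deterministic functions $a^i$ and $c^i$, bounded by $C$, such that
\begin{equation}\label{eq linear}
\begin{split}
d\bar X^i_t&=(a^i_t\bar X^i_t+c^i_t)\,dt+\sigma_i\,dW^i_t,\\
dX^i_t&=\big(a^i_tX^i_t+c^i_t+\psi(X^i_t)F^i_t\big)dt+\sigma_i\,dW^i_t.
\end{split}
\end{equation}
By Lemma \ref{lem average} below, $\chi_i$ and $F^i_t$ have $L^p$ norms at most $C_p$.

\begin{proof}[Proof of Theorem \ref{thm det}(i)]
We may take $p\ge2$. Fix $t\in(0,T]$, and for $s<t$ let $u^j(s,x)=\E[\phi(\bar X^j_t)\,|\,\bar X^j_s=x]$. Explicitly,
\[
u^j(s,x)=\E\,\phi(\varrho_sx+n_s+\sqrt{q_s}\,\mathcal N),
\]
where $\mathcal N$ is standard normal, the functions $\varrho,n,q$ are Lipschitz in $s$ and bounded by $C$, and $q_s\ge c(t-s)$. The right side is a smooth function of the mean and variance, so It\^o's formula applies to it. It solves the backward Kolmogorov equation of $\bar X^j$ for almost every $s$. Differentiating the Gaussian density gives
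\begin{equation}\label{eq grad}
|u^j(s,x)|\le C(1+|x|),\qquad |\partial_xu^j(s,x)|\le\frac{C(1+|x|)}{\sqrt{t-s}}.
\end{equation}
We apply It\^o's formula along the network. With $M^j_s=\sigma_j\int_0^s\partial_xu^j(v,X^j_v)\,dW^j_v$, we obtain
\begin{equation}\label{eq ito}
u^j(s,X^j_s)-\E\phi(\bar X^j_t)=M^j_s+\int_0^s\partial_xu^j(v,X^j_v)\,\psi(X^j_v)F^j_v\,dv.
\end{equation}
By \eqref{eq grad} and \eqref{eq ito}, $\norm{\sup_{s<t}|M^j_s|}_p\le C_p$. The BDG inequality then bounds the quadratic variation $[M^j]_t$ by $C_p$ in $L^{p/2}$. In particular $M^j$ extends continuously to $s=t$.

By martingale convergence, $u^j(s,\bar X^j_s)\to\phi(\bar X^j_t)$ almost surely as $s\uparrow t$. The laws of $X$ and $\bar X$ are equivalent by Girsanov's theorem, so the same convergence holds for $X^j$. We let $s\uparrow t$ in \eqref{eq ito}, multiply by $J_{ij}$ and sum over $j$. By \eqref{eq grad} and Cauchy--Schwarz,
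\begin{equation}\label{eq volterra}
|F^i_t|\le\Big|\sum_jJ_{ij}M^j_t\Big|+C\int_0^t\Lambda_i^{1/2}\Big(\sum_j|J_{ij}||F^j_s|^2\Big)^{1/2}\frac{ds}{\sqrt{t-s}}.
\end{equation}

The martingales $M^j$ are driven by different Wiener processes, so they are orthogonal. Therefore
\[
\Big\|\sum_jJ_{ij}M^j_t\Big\|_p^2\le C_p\sum_jJ_{ij}^2\norm{[M^j]_t}_{p/2}\le C_p\,\varepsilon_i^2.
\]
Let $f(s)$ be the least nonnegative number such that $\norm{F^j_s}_p\le f(s)\eta_j$ for all $j$. This is a bounded function of $s$, because $F^j=0$ when $\eta_j=0$. Put $R_s=(\sum_j|J_{ij}||F^j_s|^2)^{1/2}$. By \eqref{eq eta} we have $\norm{R_s}_p\le Cf(s)\eta_i$, and we also have $\norm{R_s}_{2p}\le C_p$. With $C_0$ as in Lemma \ref{lem average}, we have $\Lambda_i^{1/2}\le1+C_0+(\Lambda_i-C_0)_+$. That lemma and H\"older's inequality give
\[
\big\|\Lambda_i^{1/2}R_s\big\|_p\le C_p\,\eta_i\,(f(s)+1).
\]
Thus \eqref{eq volterra} implies $f(t)\le C_p+C_p\int_0^t(t-s)^{-1/2}f(s)\,ds$. Iterating once and applying Gronwall's inequality, we find $f\le C_p$.

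Finally, \eqref{eq linear} gives $|X^i-\bar X^i|^*_T\le C\chi_i\int_0^T|F^i_s|ds$. We conclude by H\"older's inequality, using the bound on $F^i$ in $L^{2p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm det}(ii)]
Now $\phi$ is $C^1$ with bounded derivative. Assume $\varepsilon>0$, choose $i$ with $\varepsilon_i=\varepsilon$, and put
\[
d_p=\max_j\norm{|X^j-\bar X^j|^*_T}_p,\qquad \bar F_s=\sum_jJ_{ij}\big(\phi(\bar X^j_s)-\E\phi(\bar X^j_s)\big).
\]
Then $\norm{F^i_s-\bar F_s}_2\le Cd_2$, and hence $\norm{\psi(X^i_s)F^i_s-\psi(\bar X^i_s)\bar F_s}_1\le Cd_2$. Subtracting the two equations in \eqref{eq linear}, we obtain
\begin{equation}\label{eq lower}
\E\Big|\int_0^t\psi(\bar X^i_s)\bar F_s\,ds\Big|\le Cd_2,\qquad t\le T.
\end{equation}
As $s\to0$ we have $\bar X^j_s=X^j_\ini+\sigma_jW^j_s+O(s)$ in every $L^p$. Since $\phi'$ is bounded and locally uniformly continuous,
\[
\phi(\bar X^j_s)=\phi(X^j_\ini)+\phi'(X^j_\ini)\sigma_jW^j_s+o(\sqrt s)\quad\text{in }L^2,
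\]
uniformly over all neurons and all admissible networks. The remainders are independent for different $j$. After centring, their sum with weights $J_{ij}$ is therefore $\varepsilon\,o(\sqrt s)$ in $L^2$. Since $\norm{\bar X^i_s-X^i_\ini}_2\le C\sqrt s$, it follows that
\[
\psi(\bar X^i_s)\bar F_s=\sum_jJ_{ij}\,\partial_yg(X^i_\ini,X^j_\ini)\,\sigma_jW^j_s+\varepsilon\,o(\sqrt s)\quad\text{in }L^1.
\]
The integral of the sum over $[0,t]$ is a centred Gaussian with variance at least $K^{-4}\varepsilon^2t^3/3$. Fixing a small $t$ in \eqref{eq lower} gives $d_2\ge c\varepsilon$. By interpolation $d_2\le d_1^{1/3}d_4^{2/3}$, and $d_4\le C\varepsilon$ by part (i). Hence $d_1\ge c\varepsilon$.
\end{proof}

The next lemma takes the place of the truncation argument of \cite{MST}.

\begin{lem}\label{lem average}
There is a constant $C_0$ such that, for all $i$ and $p$,
\[
\norm{\chi_i}_p\le C_p,\qquad \norm{(\Lambda_i-C_0)_+}_p\le C_p\,\eta_i.
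\]
\end{lem}
\begin{proof}
Put $\omega_k=1+|W^k|^*_T$ and $\chi_i(t)=1+|X^i|^*_t$. Since $|g(x,y)|\le|x|+|y|$,
\[
\chi_i(t)\le C\omega_i+\int_0^t\Big(C\chi_i(s)+\sum_j|J_{ij}|\chi_j(s)\Big)ds.
\]
Iteration gives $\chi_i\le C\sum_k(e^{T|J|})_{ik}\,\omega_k$. The row sums of $e^{T|J|}$ are at most $e^{KT}$, which proves the first bound.

By Jensen's inequality, $\Lambda_i\le C\sum_kq_{ik}\omega_k^4$, where $q=|J|e^{T|J|}=e^{T|J|}|J|$. We have $\sum_kq_{ik}\le C$. Moreover, by Cauchy--Schwarz and \eqref{eq eta},
\[
\sum_kq_{ik}^2\le C\sum_j(e^{T|J|})_{ij}\,\varepsilon_j^2\le C\eta_i^2.
\]
The $\omega_k^4$ are independent and identically distributed, with moments of all orders. The Marcinkiewicz--Zygmund inequality gives $\norm{\sum_kq_{ik}(\omega_k^4-\E\omega_k^4)}_p\le C_p\eta_i$, and the second bound follows.
\end{proof}

\subsection{Propagation of Chaos for Random Weights}\label{sec rand}

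We now assume (R). Write $\bar\Xi^\alpha=\Xi^{\alpha,\bar\mu}$, and let $\bar b^\alpha=\Bb_1(\bar\Xi^\alpha)$ be the drift of $\bar\mu^\alpha$. With $b^i$ as in Lemma \ref{lem drift}, define on $\Cc^N$
\begin{gather*}
B^i_t=w^{\alpha(i)}_t(x^i)-\int_0^t\bar b^{\alpha(i)}_s(x^i)ds,\\
\Delta^i_t=b^i_t-\bar b^{\alpha(i)}_t(x^i),\qquad V_t=\sum_i\int_0^t|\Delta^i_s|^2ds.
\end{gather*}
Under $\bQ$ the $B^i$ are independent Wiener processes. The density of $\bP$ with respect to $\bQ$ on $\mathcal F_t$ is
\[
\ell_t=\exp\Big(\sum_i\int_0^t\Delta^i_s\cdot dB^i_s-\frac12V_t\Big).
\]
Our aim is to show that $V_T$ is of order one.

We say that a random variable is $O(a_N)$ if, for every $p$, its norm in $L^p(\bQ)$ is at most $C_pa_N$, uniformly in time and in the neuron indices. By the Marcinkiewicz--Zygmund inequality, a sum of at most $N$ Hilbert-valued $O(1)$ variables is $O(N^{1/2})$ if they are independent and centred, possibly after conditioning.

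Lemma \ref{lem compare} below provides a separable Hilbert space $\mathbb L$ and progressively measurable maps $\Psi^\beta:[0,T]\times\Cc\to\mathbb L$ with the following properties. Under $\bar\mu^\beta$, the variable $\Psi^\beta_t$ is centred and has $L^p$ norm at most $C_p$. Moreover, for almost every $t$,
\begin{equation}\label{eq key}
\sum_i|\Delta^i_t|^2\le C+CN|D_t|^2+O(N^{-1/2}),\qquad D_t=\frac1N\sum_j\Psi_t^{\alpha(j)}(x^j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm rand}]
\emph{Step 1: a martingale representation.}
Regard $\Psi^\beta$ as a random element of $\mathbb H=L^2([0,T],\mathbb L)$. The predictable representation property is preserved by an equivalent change of measure. Thus every square-integrable centred functional under $\bar\mu^\beta$ is a stochastic integral against $w^\beta-\int\bar b^\beta ds$ (see also \cite{FKK}). Applying this in an orthonormal basis of $\mathbb H$, we get
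\[
\Psi^{\alpha(i)}(x^i)=\int_0^Th^i_u\,dB^i_u,
\]
where $h^i$ is predictable, takes values in $\mathbb H^r$ and depends only on $x^i$. By the Doob and BDG inequalities in Hilbert space, $\Theta^i=\int_0^T|h^i_u|^2du$ is $O(1)$.

For each $t$, the restriction of $\Psi^\beta$ to $[0,t]$ is $\mathcal F_t$-measurable. So the restriction of $h^i_u$ to $[0,t]$ vanishes for almost every $u>t$. Taking $t$ rational, we see that $h^i_u(s)=0$ for almost every pair $s<u$.

Let $\Gg$ be the event on which
\begin{equation}\label{eq good}
\frac1N\sum_i\Theta^i\le C_1\qquad\text{and}\qquad V_t\le C_1+C_1N\int_0^t|D_s|^2ds\quad\text{for all }t\le T.
\end{equation}
The $\Theta^i$ are independent under $\bQ$, and the time integral of the absolute value of the remainder in \eqref{eq key} is $O(N^{-1/2})$. For a large enough constant $C_1$, Markov's inequality gives
\begin{equation}\label{eq bad}
\bQ(\Gg^c)\le C_pN^{-p}\qquad\text{for every }p.
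\end{equation}

\emph{Step 2: the stopped law.}
For $R>0$ let $\rho=T\wedge\inf\{t:V_t\ge R\}$ and $\bP^R=\ell_\rho\bQ$. Since $V_\rho\le R$, this is a probability measure and $\E^{\bQ}\ell_\rho^2\le e^R$. Hence
\begin{equation}\label{eq change}
\bP^R(E)\le e^{R/2}\,\bQ(E)^{1/2}\qquad\text{for every }E.
\end{equation}
Under $\bP^R$ the processes $\tilde B^i_t=B^i_t-\int_0^{t\wedge\rho}\Delta^i_sds$ are independent Wiener processes. So $M_t=N^{-1/2}\sum_i\int_0^th^i_u\,d\tilde B^i_u$ is a continuous local martingale in $\mathbb H$, with scalar quadratic variation $[M]_T=N^{-1}\sum_i\Theta^i$. By Step 1, for almost every $s$,
\[
\sqrt N\,D_s=M_T(s)+\frac1{\sqrt N}\sum_i\int_0^{s\wedge\rho}h^i_u(s)\Delta^i_u\,du.
\]
Cauchy--Schwarz gives
\[
N|D_s|^2\le2|M_T(s)|^2+2\vartheta(s)V_{s\wedge\rho},\qquad \vartheta(s)=\frac1N\sum_i\int_0^T|h^i_u(s)|^2du.
\]
On $\Gg$ we have $\int_0^T\vartheta(s)ds=[M]_T\le C_1$. We insert the last bound in \eqref{eq good} and apply Gronwall's inequality path by path. This gives $V_\rho\le C(1+|M_T|^2)$ on $\Gg$.

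For $\beta>0$, the Hessian of $x\mapsto\cosh(\beta|x|)$ is at most $\beta^2\cosh(\beta|x|)$. Thus $\cosh(\beta|M_t|)\exp(-\beta^2[M]_t/2)$ is a supermartingale. Optimising over $\beta$, we obtain $\bP^R(|M_T|\ge y,\ [M]_T\le C_1)\le2e^{-y^2/(2C_1)}$. Consequently
\begin{equation}\label{eq tail}
\bP^R\big(\Gg\cap\{V_\rho\ge y\}\big)\le Ce^{-c_1y}\qquad\text{for all }y\ge0,
\end{equation}
where $C$ and $c_1>0$ do not depend on $R$. The laws $\bP$ and $\bP^R$ agree on $\mathcal F_\rho$, and $\rho=T$ on $\{V_\rho<R\}$. Therefore
\begin{equation}\label{eq stopped}
\norm{\bP-\bP^R}_\TV\le\bP^R(V_\rho\ge R)\le Ce^{-c_1R}+e^{R/2}\bQ(\Gg^c)^{1/2}.
\end{equation}

\emph{Step 3: parts (i) and (ii).}
Put $q=\bQ(E)+\bQ(\Gg^c)$. By \eqref{eq change} and \eqref{eq stopped}, $\bP(E)\le2e^{R/2}q^{1/2}+Ce^{-c_1R}$ for every $R>0$. If $0<q<1$, the choice $R=\frac12\log(1/q)$ gives $\bP(E)\le Cq^\theta$ with $\theta=\min(1/4,c_1/2)$. The cases $q=0$ and $q\ge1$ are immediate. Part (i) now follows from \eqref{eq bad}.

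For (ii), let $N\ge2$ and take $R=c_1^{-1}\log N$. By \eqref{eq bad} and \eqref{eq stopped}, $\norm{\bP-\bP^R}_\TV\le C/N$. By \eqref{eq bad}--\eqref{eq tail}, the relative entropy satisfies
\[
\mathrm{Ent}(\bP^R\,|\,\bQ)=\tfrac12\E^{\bP^R}V_\rho\le C+Re^{R/2}\bQ(\Gg^c)^{1/2}\le C.
\]
We may assume that $k\le N\min_\alpha\pi_\alpha$, since otherwise (ii) is trivial. There are then at least $cN/k$ disjoint sets of neurons with the same population counts as $U$. The law $\bP^R$ is invariant under permutations within populations, so all these sets have the same marginal. Relative entropy with respect to a product measure is superadditive. Hence $\mathrm{Ent}(\bP^R_U\,|\,\bQ_U)\le Ck/N$, and Pinsker's inequality proves (ii).

\emph{Step 4: part (iii).}
Take $r=4$. Given $J$, the coordinates $X_{(1)},\dots,X_{(4)}$ are independent copies of the scalar network. Let $f$ be a Borel function of a scalar path with $|f|\le1$, and put
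\[
\hat f(x)=\big(f(x_{(1)})-f(x_{(2)})\big)\big(f(x_{(3)})-f(x_{(4)})\big).
\]
By the uniqueness in Theorem \ref{thm mf}, $\bar\mu^\alpha$ is invariant under the exchange of the first two coordinates. So $\int\hat f\,d\bar\mu^\alpha=0$. Let $A$ be the average of $\hat f(X^j)$ over population $\alpha$. Hoeffding's inequality under $\bQ$ and part (i) give $\bP(|A|>y)\le Ce^{-cNy^2}+C/N$. Since $|A|\le4$, we get $\E A^2\le C/N$.

Write $\tilde f^j_{(a)}=f(X^j_{(a)})-\E[f(X^j_{(a)})\,|\,J]$. Let $\Omega_{f,\alpha}$ be the average of $\tilde f^j_{(1)}\tilde f^j_{(3)}$ over population $\alpha$. Then $\Omega_{f,\alpha}=\E[A\,|\,J,X_{(1)},X_{(3)}]$, so $|\Omega_{f,\alpha}|\le4$ and $\E\Omega_{f,\alpha}^2\le C/N$. For a set $\mathcal I\subset\{1,\dots,k\}$ with at least two elements,
\begin{align*}
\E\bigg[\E\Big[\prod_{n\in\mathcal I}\tilde f^{i_n}_{n,(1)}\,\Big|\,J\Big]^2\bigg]&=\E\prod_{n\in\mathcal I}\tilde f^{i_n}_{n,(1)}\tilde f^{i_n}_{n,(3)}\\
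&\le\E\prod_{n\in\mathcal I}\Omega_{f_n,\alpha(i_n)}+\frac{C_k}N\le\frac{C_k}{N}.
\end{align*}
To see the first inequality, expand the product of the averages. By symmetry, every term with distinct indices has the expectation on the first line, and the other terms form a fraction at most $C_k/N$ of the total. The second inequality is Cauchy--Schwarz applied to two of the factors.

Finally, write each $f_n(X^{i_n})$ as its conditional mean plus its centred part, and expand the product in (iii). Terms with exactly one centred factor have conditional mean zero. Terms with at least two have just been bounded. This proves (iii).
\end{proof}

It remains to establish \eqref{eq key}. The proof takes place entirely under the product law $\bQ$.

\begin{lem}\label{lem compare}
There exist $\mathbb L$ and $(\Psi^\beta)$ with the properties stated above, including \eqref{eq key}.
\end{lem}
\begin{proof}
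We fix $t$ and omit it from the notation. Define the $\Kk'$-valued kernels
\begin{align*}
\Xi^{\alpha\beta}&=\big(\bar J^{\alpha\beta}\zeta^\alpha,\ \lambda^{\alpha\beta}\zeta^\alpha\otimes\zeta^\alpha\big),\\
\tilde\Xi^{\alpha\beta}(x,x')&=\Xi^{\alpha\beta}(x,x')-\int\Xi^{\alpha\beta}(x,\cdot)\,d\bar\mu^\beta,\\
\kappa^{\alpha\beta}(x,x')&=(1+|\bar\Xi^\alpha(x)|)^3\,\tilde\Xi^{\alpha\beta}(x,x').
\end{align*}
By \eqref{eq zeta}, they have bounded moments of all orders under $\bar\mu^\alpha\otimes\bar\mu^\beta$. We take
\[
\mathbb L=\bigoplus_\alpha L^2(\bar\mu^\alpha;\Kk'),\qquad \Psi^\beta(x')=\big(\kappa^{\alpha\beta}(\cdot,x')\big)_\alpha.
\]
This map is progressively measurable and centred, and it has the required moments. A superscript $ij$ will denote evaluation at $(x^i,x^j)$, with types $\alpha(i),\alpha(j)$.

With the paths frozen, the vector $\sum_{j\neq i}J_{ij}\zeta^{ij}$ has mean and covariance $N^{-1}\sum_{j\ne i}\Xi^{ij}$. Since $\bar\Xi^\alpha(x)=\sum_\beta\pi_\beta\int\Xi^{\alpha\beta}(x,\cdot)\,d\bar\mu^\beta$,
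\[
\delta^i:=\frac1N\sum_{j\ne i}\Xi^{ij}-\bar\Xi^{\alpha(i)}(x^i)=\frac1N\sum_{j\ne i}\tilde\Xi^{ij}+O(N^{-1})=O(N^{-1/2}).
\]
Lemma \ref{lem lindeberg} below replaces this vector by a Gaussian with the same parameters. Lemma \ref{lem gauss} then compares that Gaussian with $\bar\Xi^{\alpha(i)}(x^i)$, at a cost of at most $C(1+|\bar\Xi^{\alpha(i)}(x^i)|)^3|\delta^i|+C|\delta^i|^4$. Together they give
\begin{equation}\label{eq Delta}
|\Delta^i|\le\frac{CA_i^{13}}{\sqrt N}+C\Big|\frac1N\sum_{j\ne i}\kappa^{ij}\Big|+O(N^{-1}),\qquad A_i=1+\Big(\frac1N\sum_{j\ne i}|\zeta^{ij}|^3\Big)^{1/3}.
\end{equation}
We square this and sum over $i$. The last term contributes $O(N^{-1})$. For the first term, Jensen's inequality gives
\[
\frac1N\sum_iA_i^{26}\le C+\frac C{N^2}\sum_{i\ne j}|\zeta^{ij}|^{26}\le C+O(N^{-1/2}).
\]
The second bound is obtained by centring first in $x^j$ and then in $x^i$.

For the middle term of \eqref{eq Delta}, let $\E_i$ denote integration over $x^i$. For $j,k\ne i$ put $q_{ijk}=\kappa^{ij}\cdot\kappa^{ik}-\E_i[\kappa^{ij}\cdot\kappa^{ik}]$. If $j\ne k$, then $q_{ijk}$ is centred in each of its three variables. Expand an even power $p$ of the sum of these terms. A product has zero expectation unless each index in it appears at least twice, and there are at most $C_pN^{3p/2}$ such products. So this sum is $O(N^{3/2})$. If $j=k$, then given $x^j$ the variables $(q_{ijj})_{i\ne j}$ are independent and centred. So these terms also add up to $O(N^{3/2})$. Therefore
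\begin{align*}
\sum_i\Big|\frac1N\sum_{j\ne i}\kappa^{ij}\Big|^2&=\sum_i\E_i\Big|\frac1N\sum_{j\ne i}\kappa^{ij}\Big|^2+O(N^{-1/2})\\
&\le\sum_i\Big|D-\frac1N\Psi^{\alpha(i)}(x^i)\Big|^2+O(N^{-1/2})\\
&\le2N|D|^2+O(N^{-1/2}).
\end{align*}
This proves \eqref{eq key}.
\end{proof}

In the last lemma it is essential that the bound is polynomial in $A$, because \eqref{eq zeta} provides no exponential moments.

\begin{lem}\label{lem lindeberg}
Let $m,\zeta_1,\dots,\zeta_N\in\Kk$ be deterministic. Let $\xi_1,\dots,\xi_N$ be independent and centred, with $\E\exp(\xi_j^2/K)\le2$. Put $Y=m+N^{-1/2}\sum_j\xi_j\zeta_j$, and let $\tilde Y$ be Gaussian with the same mean and covariance. Then
\[
|\Bb(Y)-\Bb(\tilde Y)|\le\frac{CA^{13}}{\sqrt N},\qquad A=1+|m|+\Big(\frac1N\sum_j|\zeta_j|^3\Big)^{1/3}.
\]
\end{lem}
\begin{proof}
Let $\tilde\xi_j$ be centred Gaussians with the same variances as the $\xi_j$, all variables being independent. Call $Y'$ a hybrid if it is obtained from $Y$ by replacing some of the $\xi_j$ by $\tilde\xi_j$ or by $0$. Write $\langle\cdot\rangle$ for the expectation tilted by $e^{\Ee(Y')}$.

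We first bound $Y'$ under the tilted law. The sub-Gaussian moment bound in each coordinate of an orthonormal basis, followed by Minkowski's inequality, gives $\norm{Y'}_p\le C\sqrt p\,A$ for $p\ge2$. Hence $\E\exp(2c|Y'|^2/A^2)\le2$ for some $c>0$. By Jensen's inequality, $\E e^{\Ee(Y')}\ge e^{-CA^2}$. Also $\Ee(Y')\le|Y'|\le c|Y'|^2/A^2+CA^2$. It follows that $\langle\exp(c|Y'|^2/A^2)\rangle\le e^{CA^2}$. Jensen's inequality for the power $A^{-2}\le1$ then gives
\begin{equation}\label{eq tilted}
\big\langle\exp(c|Y'|^2/A^4)\big\rangle\le C,\qquad\text{and so}\qquad|\Bb(Y')|\le CA^2.
\end{equation}

We now replace the $\xi_j$ by the $\tilde\xi_j$ one at a time. Put $h=\zeta_j/\sqrt N$. We claim that the $j$th replacement changes $\Bb$ by at most $C|h|^3A^{10}$. Since $\sum_j|\zeta_j|^3N^{-3/2}\le A^3N^{-1/2}$, this will prove the lemma. Let $c_0\in(0,1)$ be a small constant. If $|h|A^2>c_0$, the claim follows from \eqref{eq tilted}.

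Suppose then that $|h|A^2\le c_0$, and let $Y'$ be the current hybrid with its $j$th coefficient set to zero. For $s\in\R$,
\[
\Ee(Y'+sh)-\Ee(Y')=sa-s^2b,\qquad a=(\mathbf e-\Pi Y')\cdot h,\qquad b=\tfrac12|\Pi h|^2.
\]
Define $n(s)=\langle(1,Y'+sh)\,e^{sa-s^2b}\rangle\in\R\oplus\Kk$. Then $\Bb(Y'+\xi_jh)$ is the second component of $\E n(\xi_j)$ divided by the first, and likewise for $\tilde\xi_j$. Using $|a|\le|h|(1+|Y'|)$, $0\le b\le|h|^2$ and \eqref{eq tilted}, we find
\begin{align*}
|n'''(s)|&\le C|h|^3\big\langle(1+|Y'|+|s|)^4e^{|s||h|(1+|Y'|)}\big\rangle\\
&\le C|h|^3A^8(1+|s|)^4e^{Cc_0^2s^2}.
\end{align*}
Choose $c_0$, depending only on $K$, so small that $(1+|s|)^7e^{Cc_0^2s^2}$ has bounded expectation at $s=\xi_j$ and at $s=\tilde\xi_j$. The first two moments of these variables agree, so Taylor's formula gives $|\E n(\xi_j)-\E n(\tilde\xi_j)|\le C|h|^3A^8$. By Jensen's inequality, both first components are at least $\exp(-b\,\E\xi_j^2)\ge e^{-K}$. By \eqref{eq tilted}, both quotients have norm at most $CA^2$. The quotients therefore differ by at most $C|h|^3A^{10}$, as claimed.
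\end{proof}

\section{A two-population example and discussion}\label{sec example}

Consider case (R) with two populations of size $N/2$. Take $S\equiv1$, $I=0$, $\sigma=1$ and $\bar J=0$. The initial state is $1$ in the first population and $0$ in the second. The only non-zero weights go from the second population to the first. For these, $\xi_{ij}$ has the law of a bounded centred variable $\xi$ with variance $\lambda>0$ and $\E\xi^3\ne0$.

\begin{prop}
For every $\delta>0$ there is $c_\delta>0$, depending also on the law of $\xi$, such that for all large even $N$ and every set $U$ of $k$ neurons of the first population,
\[
\norm{\bP_U-\bQ_U}_\TV\ge c_\delta\,(k/N)^{1/2+\delta}.
\]
Moreover, the mean-field process $\bar X$ of that population satisfies $\E e^{a\bar X_T}=\infty$ for every $a>0$.
\end{prop}
\begin{proof}
The second population consists of independent centred Ornstein--Uhlenbeck processes, which do not depend on $J$. In the mean-field equation of the first population, $Z=(G,H)$, where $G$ is constant in time, centred and of variance $\lambda/2$. The process $H$ is centred and uncorrelated with $G$, hence independent of it. Thus $\E[\bar X_T\,|\,G]=e^{(G-1/\tau)T}$, and Jensen's inequality gives the last assertion. Also $\E\bar X_T=e^{-T/\tau+\lambda T^2/4}$.

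For $i$ in the first population put $G_i=\sum_jJ_{ij}$. Then
\[
X^i_T=e^{(G_i-1/\tau)T}+\int_0^Te^{(G_i-1/\tau)(T-s)}\Big(dW^i_s-\sum_jJ_{ij}X^j_s\,ds\Big).
\]
This is bounded in every $L^p$, uniformly in $N$. Its mean is
\[
\E X^i_T=e^{-T/\tau}\big(\E e^{T\xi/\sqrt N}\big)^{N/2}=\E\bar X_T\Big(1+\frac{T^3\,\E\xi^3}{12\sqrt N}+O(N^{-1})\Big).
\]
Given the paths of the second population, the $X^i_T$ are independent and identically distributed. Since $|\E[J_{ij}e^{sG_i}]|\le C/N$ for $0\le s\le T$, their conditional mean is within $C_pN^{-1/2}$ of $\E\bar X_T$ in $L^p$.

It follows that $f=k^{-1/2}\sum_{i\in U}(x^i_T-\E\bar X_T)$ is bounded in every $L^p$ under both $\bP_U$ and $\bQ_U$. For large $N$ its two means differ by at least $c\sqrt{k/N}$. By H\"older's inequality they differ by at most $C_p\norm{\bP_U-\bQ_U}_\TV^{1-1/p}$. Taking $p$ large completes the proof.
\end{proof}

The exponent in Theorem \ref{thm rand}(ii) is therefore optimal for the class (R). In particular, skewness of the weights can rule out the faster rate $k/N$ found in \cite{La} for equal weights. We do not claim optimality for Gaussian weights, nor for Theorem \ref{thm rand}(iii).

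Two limitations remain. Our constants depend on $T$ and on the lower bound for the noise, so the results say nothing about long times or vanishing noise. For random weights we compare laws and bounded observables, and we do not obtain a moment bound under a common noise as in Theorem \ref{thm det}. Such a bound would require control of the network on the exceptional event in Theorem \ref{thm rand}(i).

\end{document}
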